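# Sharp Conditions for the Consistency of Maximum Likelihood in Linear-Chain Conditional Random Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when the weights of a Linear-Chain Conditional Random Field (L-CRF) can be recovered from one long labeled sequence. For bounded feature functions and arbitrary observations, we show that the Maximum Likelihood Estimate (MLE) is strongly consistent for all weights if and only if the smallest eigenvalue of an explicit design matrix diverges. It is then asymptotically normal. For arbitrary feature functions we prove a likelihood ratio inequality that needs no mixing or moment assumptions, and deduce consistency under an eigenvalue condition of optimal order. For ergodic observations, identifiability and a first moment suffice for strong consistency. The moment cannot be weakened, but it becomes unnecessary if one conditions on the two end labels. We also settle the question of Sinn and Poupart on the non-singularity of the limiting Hessian.

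## 1 INTRODUCTION

Conditional Random Fields model a sequence of labels given a sequence of observations (Lafferty et al., 2001). Their linear-chain version (L-CRF), in which only neighboring labels interact, is a standard tool for tagging and segmentation (Sutton and McCallum, 2006). Its weights are usually fitted by maximizing the conditional likelihood.

This paper concerns the resulting Maximum Likelihood Estimate (MLE) when the data consist of one sequence of growing length $n$. Sinn and Poupart (2011, Theorem 4) proved strong consistency under four assumptions: bounded feature functions, ergodic observations, a compact parameter space, and a negative definite limiting Hessian. They left open when the last one holds. Still for ergodic observations, Sinn and Chen (2012) obtained mixing properties for unbounded features and necessary conditions for identifiability. Sinn and Chen (2013) proved central limit theorems for functionals of the labels.

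Sharper results are known in neighboring models. For fixed designs and independent responses, divergence of the smallest design eigenvalue gives strong consistency in linear regression (Lai et al., 1979) and in generalized linear models with bounded regressors (Chen et al., 1999). Chardon et al. (2026) bound the log-likelihood ratio in $d$-dimensional logistic regression on the scale $d\log(en/d)$, for every design. For Gibbs measures without covariates, Denker et al. (2024) prove consistency when the features are linearly independent modulo constants and coboundaries. Daskalakis et al. (2019) and Dagan et al. (2020) analyze pseudo-likelihood estimates from one sample of an Ising model with bounded interactions.

Three questions remain for L-CRFs. Which observation sequences carry enough information, if they need not be stationary? What happens when the features are so large that the labels do not mix? And when is the Hessian non-singular? Our answers use a matrix $D_n$ that records how the features change when a single label is changed.

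- For bounded features and any observations, the MLE is strongly consistent for all weights exactly when the smallest eigenvalue of $D_n$ diverges. Otherwise no estimator is consistent (Theorem 3).
- For any features and any observations, it suffices that the smallest eigenvalue of a truncated $D_n$ outgrows $\log n$ and a boundary term (Theorem 2). The order $\log n$ is optimal.
- For ergodic observations, a linear condition on two consecutive observations characterizes identifiability and replaces the Hessian assumption. Boundedness reduces to a first moment, and compactness is not needed (Theorem 4).

Sec. 2 fixes the notation and introduces $D_n$. Sec. 3 proves the likelihood ratio inequality behind Theorems 2 and 4. Sec. 4 develops finer estimates for bounded features. Sec. 5 contains the consistency theorems and the examples showing their sharpness, and Sec. 6 concludes.

## 2 PRELIMINARIES

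Let $\mathcal X$ be a measurable space, let $\mathcal Y=\{1,\dots,\ell\}$ with $\ell\ge2$, and let $f:\mathcal X\times\mathcal Y^2\to\mathbb R^d$ be measurable. As in Sinn and Poupart (2011, Sec. 5), state features are absorbed into $f$. We write $|\cdot|$ for the Euclidean norm and $\preceq$ for the positive semidefinite order.

Except where stated otherwise, the observations $x=(x_t)_{t\in\mathbb Z}$ form an arbitrary fixed sequence. Put $f_t(i,j)=f(x_t,i,j)$ and
$$F_{s,t}(y)=\sum_{r=s+1}^t f_r(y_{r-1},y_r),\qquad F_n=F_{0,n}.$$
The finite L-CRF with weights $\lambda\in\mathbb R^d$ is the law $P^{(0:n)}_\lambda(y)\propto\exp(\lambda^TF_n(y))$ on $\mathcal Y^{n+1}$.

We say that the labels $(Y_t)_{t\ge0}$ *follow an L-CRF with weights $\lambda$* if, for every $n\ge2$, the law of $(Y_0,\dots,Y_n)$ given $(Y_0,Y_n)$ is the same as under $P_\lambda^{(0:n)}$. Every limit of finite L-CRFs on growing windows has this property, in particular the infinite L-CRF of Sinn and Poupart. Throughout, the labels follow an L-CRF with weights $\lambda_0$, and $P$ and $E$ refer to their law.

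Consider the concave functions
$$L_n(\lambda)=\log P_\lambda^{(0:n)}(Y_0,\dots,Y_n),\qquad L_n^*(\lambda)=\log P_\lambda^{(0:n)}(Y_0,\dots,Y_n\mid Y_0,Y_n).$$
Let $\Theta\subseteq\mathbb R^d$ be any closed set containing $\lambda_0$. The MLE $\hat\lambda_n$ maximizes $L_n$ over $\Theta$; it is the estimate studied by Sinn and Poupart. The *pinned MLE* $\hat\lambda_n^*$ maximizes $L_n^*$ over $\Theta$. Our convergence statements hold for every choice of maximizers. They include the assertion that a maximizer exists, for all large $n$ or with probability tending to one, according to the mode of convergence. The matrix $H_n(\lambda)=-\nabla^2L_n(\lambda)$ is the covariance of $F_n$ under $P_\lambda^{(0:n)}$.

The function $L_n$ ignores the influence of labels outside the window. We measure this error by
$$\omega_t=\max_{i,j}\lambda_0^Tf_t(i,j)-\min_{i,j}\lambda_0^Tf_t(i,j).$$

**Lemma 1.** *If $n\ge2$ and $L_n(\lambda)\ge L_n(\lambda_0)$, then $L_n^*(\lambda)\ge L_n^*(\lambda_0)-2\log\ell-\omega_1-\omega_n$.*

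*Proof.* Changing $y_0$ and $y_n$ changes $\lambda_0^TF_n(y)$ by at most $\omega_1+\omega_n$. So every pair of end labels has $P_{\lambda_0}^{(0:n)}$-probability at least $\ell^{-2}e^{-\omega_1-\omega_n}$. Now use
$$L_n^*(\lambda)\ge L_n(\lambda)\ge L_n(\lambda_0)=L_n^*(\lambda_0)+\log P_{\lambda_0}^{(0:n)}(Y_0,Y_n).\qquad\square$$

Suppose that the label at an interior time $t$ has neighbors $i$ and $k$. Changing it from $j'$ to $j$ changes $F_n$ by
$$h_t(i,j,j',k)=f_t(i,j)+f_{t+1}(j,k)-f_t(i,j')-f_{t+1}(j',k).$$
These vectors determine $F_n$ up to boundary terms, since telescoping gives
$$F_n(y)=\sum_{t=1}^nh_t(y_{t-1},y_t,1,1)+f_1(y_0,1)-f_{n+1}(y_n,1)+\sum_{t=1}^nf_{t+1}(1,1).\tag{1}$$
Call $t$ *$K$-good* if all values of $h_{t-1}$, $h_t$ and $h_{t+1}$ have norm at most $K$. Define
$$G_t=\sum_{i,j,j',k}h_t(i,j,j',k)\,h_t(i,j,j',k)^T,\qquad D_n=\sum_{t=2}^{n-2}G_t,\qquad D_n^K=\sum_{t=2}^{n-2}G_t\,\mathbf 1\{t\text{ is $K$-good}\}.$$
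Let $\sigma_n$ and $\sigma_n^K$ be the smallest eigenvalues of $D_n$ and $D_n^K$. They depend neither on the labels nor on the weights.

The $G_t$ play the role of the structure constants of Dolgopyat and Sarig (2021). The next lemma and Lemma 4 (iii) are versions of their variance estimates for uniformly elliptic chains.

**Lemma 2.** *For all $\lambda$ and $K<\infty$, under $P_\lambda^{(0:n)}$,*
$$-\nabla^2L_n^*(\lambda)=\operatorname{Cov}(F_n\mid Y_0,Y_n)\succeq\tfrac14\ell^{-6}e^{-6K|\lambda|}D_n^K.$$

*Proof.* Condition on $(Y_0,Y_n)$, and let $t\in[2,n-2]$ be $K$-good. Two label sequences that differ only at $t-1,t,t+1$ have probability ratio at most $e^{3K|\lambda|}$. Hence every value of $(Y_{t-1},Y_t,Y_{t+1})$ has probability at least $p=\ell^{-3}e^{-3K|\lambda|}$. A variance is half the mean squared difference of two independent copies, so for $v\in\mathbb R^d$,
$$E\operatorname{Var}\big(v^Tf_t(Y_{t-1},Y_t)+v^Tf_{t+1}(Y_t,Y_{t+1})\,\big|\,Y_{t-1},Y_{t+1}\big)\ge\tfrac12p^2\,v^TG_tv.$$
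Given the labels at even times, the remaining labels are independent. Thus $\operatorname{Var}(v^TF_n)$ is at least the sum of the right hand side over the odd good times. The same holds for the even good times, and we average the two bounds. □

## 3 A LIKELIHOOD RATIO INEQUALITY

In this section we bound
$$W_n=\sup_{\lambda\in\mathbb R^d}L_n^*(\lambda)-L_n^*(\lambda_0)$$
without any assumption on $f$, $x$ or $\lambda_0$. If $W_n$ is large, the sequence splits into many conditionally independent segments, all of which are extreme in one common direction. We first show that this is unlikely for fixed segments.

### 3.1 Independent Segments

The following lemma uses additional samples and counting, in the manner of Vapnik and Chervonenkis (1971).

**Lemma 3.** *Let $Z_1,\dots,Z_m$ be independent random vectors in $\mathbb R^d$ with finitely many values, and let $\psi_j(u)=\log Ee^{u^TZ_j}$. For every integer $N\ge2$,*
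$$P\big(\exists u\ \forall j:\ u^TZ_j-\psi_j(u)\ge\log(2N)\big)\le2^m(mN^2)^dN^{-m}.$$

*Proof.* Let $Z_j^1=Z_j$ and take copies $Z_j^2,\dots,Z_j^N$, all independent. Call $(i_1,\dots,i_m)\in\{1,\dots,N\}^m$ *exposed* if some $u$ satisfies $u^TZ_j^{i_j}>u^TZ_j^i$ for all $j$ and all $i\ne i_j$.

The non-zero differences $Z_j^i-Z_j^{i'}$ are normal to $q\le m\binom N2$ hyperplanes. These cut $\mathbb R^d$ into at most $\sum_{i\le d}\binom qi\le(q+1)^d\le(mN^2)^d$ open cells. The vectors $u$ exposing a given tuple form an open set, and each cell exposes at most one tuple. So at most $(mN^2)^d$ tuples are exposed. By symmetry,
$$P\big((1,\dots,1)\text{ is exposed}\big)\le(mN^2)^dN^{-m}.$$

Now fix values $z_j$ of the $Z_j^1$ in the event of the lemma, and a corresponding $u$. Markov's inequality gives $P(u^TZ_j^i\ge u^Tz_j)\le1/(2N)$ for $i\ge2$. Hence, independently for each $j$, the value $u^Tz_j$ is the strict maximum with probability at least $1/2$. Given the event of the lemma, $(1,\dots,1)$ is therefore exposed with probability at least $2^{-m}$. □

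### 3.2 Cutting the Chain

**Theorem 1.** *For all $f$, $x$ and $\lambda_0$, all $n\ge2$ and all $z>0$,*
$$P\big(W_n>27\,d\log(n\ell)+6z\big)\le3e^{-z}.$$

*Proof.* All probabilities in this proof are conditional on $(Y_0,Y_n)$. Put
$$\nu=n\ell,\qquad a=\log(2\nu^2),\qquad m=5d+\lceil z/\log\nu\rceil.$$
For $s<t$ let
$$\Lambda_{s,t}(u)=u^TF_{s,t}(Y)-\log E\big[e^{u^TF_{s,t}}\mid Y_s,Y_t\big].$$
This is the log-likelihood ratio of $\lambda_0+u$ to $\lambda_0$ for the labels strictly between $s$ and $t$, given $Y_s$ and $Y_t$. In particular, $\Lambda_{t-1,t}=0$ and $W_n=\sup_u\Lambda_{0,n}(u)$.

For $T\subseteq\{1,\dots,n-1\}$, let $p_T$ be the probability mass function of $Y_T=(Y_t)_{t\in T}$ under $\lambda_0$. The pinned likelihood is the probability of $Y_T$ times the conditional probabilities of the segments into which $T$ cuts $[0,n]$. Under $\lambda_0+u$ the first factor is at most one. Therefore
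$$\Lambda_{0,n}(u)\le\sum_{\text{segments }[s,t]}\Lambda_{s,t}(u)-\log p_T(Y_T).\tag{2}$$

Let $A_1$ be the event that $-\log p_T(Y_T)>|T|\log\nu+z$ for some $T$. Since $Y_T$ has $\ell^{|T|}$ possible values,
$$P(A_1)\le e^{-z}\sum_{T\ne\emptyset}n^{-|T|}\le(e-1)e^{-z}.$$

Let $A_2$ be the event that there are $0=t_0<t_1<\dots<t_m\le n$ and $u$ with $\Lambda_{t_{j-1},t_j}(u)\ge a$ for all $j$. This event is empty if $m>n$. Otherwise, fix the $t_j$ and condition on the labels $Y_{t_j}$. The vectors $F_{t_{j-1},t_j}(Y)$ are then independent, and Lemma 3 applies with $N=\nu^2$. Since $m\le\nu$ and $2^m\le m!$,
$$P(A_2)\le\binom nm2^m\nu^{5d}\nu^{-2m}\le\nu^{5d-m}\le e^{-z}.$$

Suppose that neither event occurs, and let $u$ be arbitrary. Set $\tau_0=0$ and, as long as it exists, let $\tau_j$ be the first $t\in(\tau_{j-1},n]$ with $\Lambda_{\tau_{j-1},t}(u)\ge a$. This produces $\tau_1,\dots,\tau_k$ with $k<m$ and $\tau_j\ge\tau_{j-1}+2$. Apply (2) to
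$$T=\{\tau_j-1,\ \tau_j:\ 1\le j\le k\}\setminus\{n\}.$$
The segments $[\tau_j-1,\tau_j]$ contribute zero. There are at most $k+1$ other segments, and each contributes less than $a$. As $\nu\ge4$, we have $a\le\frac52\log\nu$. Hence
$$\Lambda_{0,n}(u)\le ma+2m\log\nu+z\le\tfrac92(5d+1)\log\nu+\tfrac{11}2z\le27d\log\nu+6z.\qquad\square$$

## 4 L-CRFs WITH BOUNDED FEATURES

The estimates in this section will remove the factor $\log n$ under the following condition:

**(A1)** The function $f$ is bounded, and the labels have the law $P_{\lambda_0}$.

Here $P_\lambda$ is the limit of the finite L-CRFs on the windows $[-N,N]$. For bounded $f$, this limit exists for every $x$ and $\lambda$ (Sinn and Poupart, 2011, Theorem 2). Its marginals have the form
$$Q(y_0,\dots,y_n)\propto\exp\big(\lambda^TF_n(y)+w(y_0)+w'(y_n)\big),\tag{3}$$
with $w$ and $w'$ bounded uniformly in $n$. Indeed, summing out the labels on either side of $[0,n]$ gives the image of a positive vector under the matrix $(e^{\lambda^Tf_t(i,j)})_{i,j}$ or its transpose, for $t=n+1$ or $t=0$. The entries of such an image have uniformly bounded ratios.

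### 4.1 Covariance Bounds

Call a law of the form (3) *regular* if $|\lambda|$, $|w|$ and $|w'|$ are bounded by a constant $A$. Below, $c$ and $C$ denote positive constants that may depend on $A$, $\ell$, $d$ and $\sup|f|$, but not on $n$.

**Lemma 4.** *Let $f$ be bounded. Under a regular law the following statements hold.*

*(i) The labels form a Markov chain whose initial and transition probabilities are at least a constant $\varepsilon>0$. If $s\le t$ and $U$ is a function of $Y_t,\dots,Y_n$, then $|E[U\mid Y_s]-EU|\le2\rho^{t-s}\max|U|$, where $\rho=1-\varepsilon$.*

*(ii) Let $S=\sum_{t=1}^ng_t(Y_{t-1},Y_t)$ with real functions $|g_t|\le a_t$. Let $S'$ and $S''$ be sums of the same kind with bounds $a'_t$ and $a_t''$. Then*
$$|\operatorname{Cov}(S,S')|\le C\min\{\|a\|_2\|a'\|_2,\ \|a\|_\infty\|a'\|_1\},$$
$$\big|E[(S-ES)(S'-ES')(S''-ES'')]\big|\le C\|a\|_4\|a'\|_4\|a''\|_2.$$

*(iii) If $R$ is an $\mathbb R^d$-valued function of $(Y_0,Y_n)$ with $|R|\le A$, then*
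$$cD_n\preceq\operatorname{Cov}(F_n+R)\preceq C(D_n+I).$$

*Proof.* (i) The transition probability from $i$ to $j$ at time $t$ is proportional to $e^{\lambda^Tf_t(i,j)}\beta_t(j)$, where $\beta_t$ is obtained by summing out the later labels. The initial law is proportional to $e^{w(i)}\beta_0(i)$. As above, the entries of $\beta_t$ have bounded ratios, which gives $\varepsilon$. Each transition then contracts the oscillation of a function by the factor $\rho$.

(ii) By (i), $|\operatorname{Cov}(g_s,g_t')|\le C\rho^{|t-s|}a_sa_t'$. The expected product of three centered terms at times $r,s,t$ is a covariance across either of the two gaps between these times. Using the larger gap, we bound it by $C\rho^{\max(|s-r|,|t-r|)/2}a_ra_s'a_t''$. In both cases, apply Hölder's inequality for fixed time differences, and then sum over the differences.

(iii) For the lower bound, condition on $(Y_0,Y_n)$ and use Lemma 2 with $K=4\sup|f|$, for which $D_n^K=D_n$. By (1), $v^T(F_n+R)$ equals $\sum_{t=2}^{n-2}v^Th_t(Y_{t-1},Y_t,1,1)$ up to a constant and a term bounded by $C|v|$. The upper bound now follows from (ii). □

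### 4.2 Martingale Approximation

We use the standard martingale decomposition for inhomogeneous chains (see Sethuraman and Varadhan, 2005). Let $\bar f_t(i,j)=f_t(i,j)-Ef_t(Y_{t-1},Y_t)$ and
$$r_t(j)=\sum_{s>t}E[\bar f_s(Y_{s-1},Y_s)\mid Y_t=j],\qquad\xi_t(i,j)=\bar f_t(i,j)+r_t(j)-r_{t-1}(i).$$
By Lemma 4 (i) these functions are uniformly bounded, and $E[\xi_t(Y_{t-1},Y_t)\mid Y_{t-1}]=0$. Thus
$$M_n=\sum_{t=1}^n\xi_t(Y_{t-1},Y_t)=F_n-EF_n+r_n(Y_n)-r_0(Y_0)\tag{4}$$
is a martingale. Its covariance $J_n$ is non-decreasing, and $cD_n\preceq J_n\preceq C(D_n+I)$.

Put $\|v\|_{J_n}=(v^TJ_nv)^{1/2}$, $a_t(v)=\max_{i,j}|v^T\xi_t(i,j)|$ and $a(v)=(a_t(v))_{t\le n}$. Every value of $(Y_{t-1},Y_t)$ has probability at least $\varepsilon^2$, so
$$a_t(v)^2\le\varepsilon^{-2}E(v^T\xi_t)^2,\qquad\|a(v)\|_2\le C\|v\|_{J_n},\qquad\|a(v)\|_\infty\le C|v|.\tag{5}$$
Finally, let $\varphi_n(u)=\log Ee^{u^TM_n}$, and let $Q_u$ be the law of $(Y_0,\dots,Y_n)$ tilted by $e^{u^TM_n}$. By (4), $Q_u$ is regular for $|u|\le1$.

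**Lemma 5.** *Suppose that* (A1) *holds. Then $u\mapsto L_n(\lambda_0+u)-u^TM_n+\varphi_n(u)$ is $C$-Lipschitz on the unit ball.*

*Proof.* By (4), the gradient equals a bounded term plus the difference between the means of $F_n$ under $Q_u$ and under $P^{(0:n)}_{\lambda_0+u}$. The law $Q_u$ has the form (3) with $\lambda=\lambda_0+u$. Replacing $(w,w')$ by $(sw,sw')$ for $0\le s\le1$ joins the two laws through regular laws. The derivative in $s$ of the mean of $F_n$ is $\operatorname{Cov}(F_n,w(Y_0)+w'(Y_n))$. It is bounded by the $\|a\|_\infty\|a'\|_1$ estimate of Lemma 4 (ii). □

We will show that $\hat\lambda_n-\lambda_0$ is close to $u_n=J_n^{-1}M_n$. The eigenvalues of $J_n$ may grow at very different rates, so we need to control $u_n$ along each of the moving eigenvectors. The proof starts from the orthogonality property of least squares estimates used by Lai et al. (1979).

**Lemma 6.** *Suppose that* (A1) *holds and $\sigma_n\to\infty$. Then, almost surely,*
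$$|u_n|=O\Big(\sqrt{\sigma_n^{-1}\log\log\sigma_n}\Big)\qquad\text{and}\qquad\|a(u_n)\|_4\to0.$$

*Proof.* We only consider $n$ with $J_n\succeq I$. For a unit vector $b$, let $s_n(b)=(b^TJ_n^{-1}b)^{1/2}$, which decreases to zero. We first show that, for all $s,z>0$,
$$P\Big(\sup_{n:\,s_n(b)\le s}|b^Tu_n|>zs\Big)\le Ce^{-cz^2}.\tag{6}$$

Write $U_n=b^Tu_n$. For $m\le n$ we have $\operatorname{Cov}(U_m,U_n)=s_n(b)^2$, and hence $\operatorname{Var}(U_m-U_n)=s_m(b)^2-s_n(b)^2$. If $U$ is one of the $U_n$ or a difference of two of them, it is a linear combination of the $\xi_t$ with deterministic coefficients. By (5) and the Azuma–Hoeffding inequality,
$$P\big(|U|>z\sqrt{\operatorname{Var}U}\big)\le2e^{-cz^2}.$$

For $k\ge0$, divide $(0,s^2]$ into $4^k$ equal half-open intervals. In each interval that contains some $s_n(b)^2$, select one such index. Let $\pi_k(n)$ be the index selected in the interval of $s_n(b)^2$. The values $s_n(b)^2$ accumulate only at zero, so $U_{\pi_k(n)}=U_n$ almost surely for large $k$. Thus $U_n$ is the sum of $U_{\pi_0(n)}$ and the increments $U_{\pi_k(n)}-U_{\pi_{k-1}(n)}$ for $k\ge1$.

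At level $k$ there are at most $4^k$ distinct terms, each of variance at most $4^{1-k}s^2$. The probability that one of them exceeds $(k+1)2^{-k-2}zs$ in absolute value is at most $2\cdot4^ke^{-c(k+1)^2z^2}$. These thresholds sum to $zs$. Summing the probabilities gives (6) for large $z$, and enlarging $C$ gives it for all $z$.

Apply (6) to the coordinate vectors, with $s=2^{-k}$ and $z$ a large multiple of $\sqrt{\log k}$. Since $s_n(b)\le C\sigma_n^{-1/2}$, the Borel–Cantelli lemma gives the first claim.

For the second claim, take a $2^{-k}$-net $\mathcal N_k$ of the unit sphere with at most $C2^{kd}$ points. By (6) and Borel–Cantelli, almost surely for all large $k$,
$$|b'^Tu_n|\le k2^{1-k}\quad\text{whenever }b'\in\mathcal N_k\text{ and }s_n(b')\le2^{1-k}.$$
Let $n$ be large, so that $|u_n|\le1$ and all eigenvalues of $J_n$ are large. Let $b$ be a unit eigenvector of $J_n$ with eigenvalue $\mu\in[4^k,4^{k+1})$, and choose $b'\in\mathcal N_k$ with $|b-b'|\le2^{-k}$. Then $s_n(b')\le s_n(b)+|b-b'|\le2^{1-k}$, so
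$$|b^Tu_n|\le(2k+1)2^{-k}\le C\mu^{-1/2}\log\mu.$$
By (5), $\|a(b)\|_4^4\le C\mu$. Since $v\mapsto\|a(v)\|_4$ is a seminorm, expanding $u_n$ in an orthonormal eigenbasis gives
$$\|a(u_n)\|_4\le C\sum_\mu\mu^{-1/4}\log\mu\to0,$$
where the sum runs over the $d$ eigenvalues of $J_n$. □

## 5 CONSISTENCY OF THE ESTIMATES

### 5.1 Arbitrary Features

Combining Theorem 1 with the curvature bound of Lemma 2 gives an error bound for every L-CRF.

**Theorem 2.** *Let $f$ and $x$ be arbitrary and $K<\infty$. There is a constant $C$, depending only on $K$, $\ell$ and $|\lambda_0|$, with the following property. If $\sigma_n^K>0$ and $z>0$, then with probability at least $1-3e^{-z}$, for all $\lambda\in\mathbb R^d$,*
$$\sigma_n^K\min\{1,|\lambda-\lambda_0|^2\}\le\begin{cases}C(d\log n+z)&\text{if }L_n^*(\lambda)\ge L_n^*(\lambda_0),\\ C(d\log n+z+\omega_1+\omega_n)&\text{if }L_n(\lambda)\ge L_n(\lambda_0).\end{cases}$$
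*Consequently, $\hat\lambda_n^*\to\lambda_0$ almost surely if $\sigma_n^K/\log n\to\infty$, and $\hat\lambda_n\to\lambda_0$ almost surely if $\sigma_n^K/(\log n+\omega_n)\to\infty$.*

*Proof.* Let $\Lambda(u)=L_n^*(\lambda_0+u)-L_n^*(\lambda_0)$. By Lemma 2, $-\nabla^2\Lambda\succeq\kappa\sigma_n^KI$ on the unit ball, where $\kappa=\frac14\ell^{-6}e^{-6K(|\lambda_0|+1)}$. Suppose that $\Lambda(u)\ge-r$ for some $r\ge0$. If $|u|\le1$, then
$$W_n\ge\Lambda(u/2)\ge\tfrac12\Lambda(u)+\tfrac18\kappa\sigma_n^K|u|^2.$$
If $|u|>1$, then $\Lambda(u/|u|)\ge-r$ by concavity, and the same inequality applies to $u/|u|$. In both cases,
$$\kappa\sigma_n^K\min\{1,|u|^2\}\le8W_n+4r.$$
The two bounds follow from Theorem 1, with $r=0$ and with the value of $r$ given by Lemma 1.

For the last assertion, take $z=2\log n$ and apply Borel–Cantelli. The set where the likelihood is at least its value at $\lambda_0$ is then eventually compact and shrinks to $\lambda_0$. So maximizers over $\Theta$ exist and converge to $\lambda_0$. □

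### 5.2 Bounded Features

Under (A1) we obtain a necessary and sufficient condition.

**Theorem 3.** *Suppose that* (A1) *holds and $\Theta=\mathbb R^d$. For every sequence $x$, the following are equivalent:*

*(a) $\sigma_n\to\infty$.*

*(b) For every $\lambda_0$, $\hat\lambda_n\to\lambda_0$ almost surely.*

*(c) Some estimator based on $x$ and $Y_0,\dots,Y_n$ converges in probability to $\lambda_0$ for all $\lambda_0$ in a non-empty open set.*

*In this case $|\hat\lambda_n-\lambda_0|=O\big(\sqrt{\sigma_n^{-1}\log\log\sigma_n}\big)$ almost surely, and*
$$H_n(\lambda_0)^{1/2}(\hat\lambda_n-\lambda_0)\to N(0,I)\quad\text{in distribution.}$$

*Proof.* Assume (a), and let $n$ be so large that $\sigma_n\ge1$. The second and third derivatives of $\varphi_n$ at $u$ are central moments of $M_n$ under $Q_u$. For $|u|\le1$, Lemma 4 (iii) gives $\nabla^2\varphi_n(u)\succeq cJ_n$. Moreover, $\nabla\varphi_n(0)=0$ and $\nabla^2\varphi_n(0)=J_n$. Taylor's formula, Lemma 4 (ii) and (5) therefore give
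$$|v^T(\nabla\varphi_n(u)-J_nu)|\le C\|a(u)\|_4^2\,\|v\|_{J_n}\qquad(|u|\le1,\ v\in\mathbb R^d).\tag{7}$$

Recall that $M_n=J_nu_n$. If $u_n$ and $u_n+v$ lie in the unit ball, Lemma 5 and (7) yield
$$\begin{aligned}L_n(\lambda_0+u_n+v)-L_n(\lambda_0+u_n)&\le v^T\big(J_nu_n-\nabla\varphi_n(u_n)\big)-c\|v\|_{J_n}^2+C|v|\\&\le\delta_n\|v\|_{J_n}-c\|v\|_{J_n}^2,\end{aligned}$$
where $\delta_n=C\|a(u_n)\|_4^2+C\sigma_n^{-1/2}$. By Lemma 6, $u_n\to0$ and $\delta_n\to0$ almost surely. So for large $n$ the bound applies on the whole ellipsoid $\|v\|_{J_n}=2\delta_n/c$, where it is negative. By concavity, the maximum of $L_n$ is attained, and only inside this ellipsoid. Thus
$$\|\hat\lambda_n-\lambda_0-u_n\|_{J_n}\to0\quad\text{almost surely.}\tag{8}$$
Together with Lemma 6, this proves (b) and the rate.

To prove normality, fix $b\in\mathbb R^d$ and put $u=J_n^{-1/2}b$, so that $u\to0$. By (5), $\|a(u)\|_4^2\le C|u||b|\to0$. Integrating (7) along the segment from $0$ to $u$ shows that $\varphi_n(u)\to|b|^2/2$. Hence $J_n^{-1/2}M_n$ is asymptotically standard normal, and by (8) so is $J_n^{1/2}(\hat\lambda_n-\lambda_0)$.

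It remains to replace $J_n$ by $H_n(\lambda_0)$. Under $P_{\lambda_0}^{(0:n)}$, the cumulant generating function of $F_n-EF_n$ at $u$ equals
$$u^T(F_n-EF_n)-L_n(\lambda_0+u)+L_n(\lambda_0).$$
By (4) and Lemma 5 this is $\varphi_n(u)+O(|u|)$, which also tends to $|b|^2/2$. Convergence of moment generating functions on $\mathbb R^d$ implies convergence of covariances, so $J_n^{-1/2}H_n(\lambda_0)J_n^{-1/2}\to I$. The matrices $H_n(\lambda_0)^{1/2}J_n^{-1/2}$ are therefore bounded and have only orthogonal limit points. This gives the stated limit law.

Clearly (b) implies (c). Suppose now that (a) fails. Since $D_n$ is non-decreasing, $\bar\sigma=\sup_n\sigma_n$ is finite, and the non-empty compact sets $\{v:|v|=1,\ v^TD_nv\le\bar\sigma\}$ are nested. So there is $v\ne0$ with $\sup_nv^TD_nv<\infty$. After rescaling $v$, any given non-empty open set contains two points $\lambda$ and $\lambda+v$.

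By (3), the log-density $S$ of $P_{\lambda+v}$ with respect to $P_\lambda$ on $\mathcal Y^{n+1}$ equals $v^TF_n$ up to a constant and a bounded term. The laws proportional to $e^{sS}P_\lambda$, $0\le s\le1$, are regular. By Lemma 4 (iii), the variance $\operatorname{Var}_s(S)$ under these laws is bounded in $s$ and $n$. So the Kullback–Leibler divergence
$$\mathrm{KL}(P_\lambda\,\|\,P_{\lambda+v})=\int_0^1(1-s)\operatorname{Var}_s(S)\,ds$$
on $\mathcal Y^{n+1}$ is bounded in $n$. An estimator consistent at both points would give events whose probabilities tend to one under $P_\lambda$ and to zero under $P_{\lambda+v}$. This would force the divergence to infinity, so (c) fails. □

### 5.3 Ergodic Observations

Now let the observations be random.

**(A2)** The sequence $X=(X_t)_{t\in\mathbb Z}$ is stationary and ergodic. Given $X=x$, the labels follow an L-CRF with weights $\lambda_0$, for almost every $x$.

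The Hessian assumption of Sinn and Poupart will be replaced by the following condition, which involves only $f$ and the law of $(X_1,X_2)$.

**(I)** There is no $v\ne0$ such that $v^Th_1(i,j,j',k)=0$ almost surely for all $i,j,j',k\in\mathcal Y$.

**Theorem 4.** *Suppose that* (A2) *holds. Let $f$ be arbitrary, and let $\Theta$ be any closed set containing $\lambda_0$.*

*(i) If* (I) *holds, then $\hat\lambda_n^*-\lambda_0=O(\sqrt{n^{-1}\log n})$ almost surely, and $\hat\lambda_n-\lambda_0=O(\sqrt{n^{-1}\log n})$ in probability. If also $E\omega_1<\infty$, then $\hat\lambda_n\to\lambda_0$ almost surely.*

*(ii) If* (I) *fails for a vector $v$, then $\lambda$ and $\lambda+v$ define the same L-CRFs for every $\lambda$ and almost every $x$. Hence no estimator is consistent at both.*

*(iii) If $f$ is bounded, then almost surely, for every $\lambda$, the matrices $H_n(\lambda)/n$ are bounded. Their limit points are all non-singular if* (I) *holds, and all singular otherwise.*

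*Proof.* (i) Let $\Gamma_K=E[G_2\mathbf 1\{2\text{ is $K$-good}\}]$; the integrand is bounded. The kernels of $\Gamma_K$ are subspaces that decrease with $K$, and by (I) their intersection is $\{0\}$. So $\Gamma_K$ is positive definite for some $K$. By the ergodic theorem, $D_n^K/n\to\Gamma_K$ almost surely, and thus $\sigma_n^K/n$ has a positive limit.

Now apply Theorem 2 conditionally on $X$, with $z=2\log n$. By stationarity, $\omega_n$ is bounded in probability. If $E\omega_1<\infty$, then $\omega_n/n\to0$ almost surely. The three claims follow.

(ii) Almost surely $v^Th_t=0$ for all $t$. By (1), $v^TF_n$ is then a function of $y_0$ plus a function of $y_n$. So the conditional laws that define an L-CRF are the same for $\lambda$ and $\lambda+v$.

The limits of the finite models on $[-N,N]$ agree as well, because these models differ only by positive factors at the two ends. To see that such factors are forgotten, recall Birkhoff's contraction theorem (Seneta, 2006, Ch. 3). A positive matrix does not expand Hilbert's projective metric. If its entries lie in $[1/A,A]$, it maps the positive cone to a bounded set and contracts by a factor less than one that depends only on $A$. For large $A$, ergodicity implies that such matrices $(e^{\lambda^Tf_t(i,j)})_{i,j}$ occur infinitely often in both time directions.

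(iii) Almost surely $D_n/n\to\Gamma=EG_1$. By Lemma 4 (iii), the matrices $H_n(\lambda)/n$ are bounded and every limit point lies between $c\Gamma$ and $C\Gamma$. Finally, $\Gamma$ is non-singular exactly when (I) holds. □

Parts (i) and (iii) contain Theorem 4 of Sinn and Poupart (2011). Under (A1), (A2) and (I), $\sigma_n$ is almost surely of order $n$, so Theorem 3 also applies conditionally on $X$. This gives asymptotic normality without any mixing condition on the observations.

Sinn and Poupart asked whether the necessary condition in their Corollary 2 is sufficient for non-singularity. That condition says that no non-trivial linear combination of the features is almost surely constant. The answer is negative: the feature $f(x,i,j)=j-i$ is not constant, but it has $h_t=0$. By part (iii), the exact condition is (I).

### 5.4 Sharpness

In both examples below we name the labels $0$ and $1$. The first shows that the growth conditions in Theorem 2 cannot be relaxed to a positive lower limit. It also shows that Theorem 3 fails for unbounded features.

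**Proposition 1.** *There are $f$, $x$ and $\lambda_0$, with $d=6$ and $\ell=2$, such that*
$$\liminf_{n\to\infty}\frac{\sigma_n^1}{\log n+\omega_n}>0$$
*and a strongly consistent estimator exists, but neither $\hat\lambda_n$ nor $\hat\lambda_n^*$, with $\Theta=\mathbb R^6$, converges to $\lambda_0$ in probability.*

*Proof.* Let $\mathcal X=\mathbb R^6$ with standard basis $\mathbf e_1,\dots,\mathbf e_6$. Let $f(x,i,j)=jx$ and $\lambda_0=\mathbf e_6$. The labels are independent with log-odds $\lambda^Tx_t$. Up to additive constants, both $L_n$ and $L_{n+1}^*$ equal the logistic log-likelihood $l_n$ of $Y_1,\dots,Y_n$.

We build $x_1,x_2,\dots$ in stages, using the moment curve $\gamma(s)=(1,s,s^2,s^3,s^4)$ as in the construction of neighborly polytopes (Gale, 1963). In each stage, first append at least four cycles $\mathbf e_1,\dots,\mathbf e_6$, and continue until the total length $m$ has at least doubled. Put $V=\lceil e^{8m}\rceil$, and append the block of observations
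$$\zeta_p=(B\gamma(p),\,-\log V)\quad(1\le p\le V),$$
$$\zeta_{pq}=\big(\tfrac B2(\gamma(p)+\gamma(q)),\,-2\log V\big)\quad(1\le p<q\le V).$$
To choose $B$, define $\lambda_{pq}=(v_{pq},0)$ by the polynomial identity
$$B\,v_{pq}^T\gamma(s)=-4(s-p)^2(s-q)^2\log V.$$
Take $B$ so large that $|\lambda_{pq}^Tx_t|\le1$ for all $t\le m$ and all $p<q$.

Let $N_n$ count the basis vectors among $x_1,\dots,x_n$. Since $h_t=(j-j')x_t$, every time in a run of basis vectors is $1$-good, except possibly the first and the last. So $\sigma_n^1\ge cN_n$ for large $n$. In each stage $N_m\ge m/2$ and $\log V\le9m$, so $\log n+\omega_n\le CN_n$. This proves the growth claim. The empirical log-odds at the six basis vectors form a strongly consistent estimator for all weights.

Now let $n$ be the end of a block. With probability tending to $\frac12e^{-3/2}$ along the stages, the block contains exactly one label $1$, located at some $\zeta_{pq}$. Suppose that this happens. All terms of $l_n$ are negative, and $\log(1+e^\theta)\ge\theta/2$. Keeping only three terms gives
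$$l_n(\lambda)\le\lambda^T\zeta_{pq}-\tfrac12\lambda^T\zeta_p-\tfrac12\lambda^T\zeta_q=-(\lambda^T\mathbf e_6)\log V.$$
Thus $l_n(\lambda)\le-4m$ whenever $\lambda^T\mathbf e_6\ge1/2$.

At $\lambda_{pq}$, the log-odds are zero at $\zeta_p$, $\zeta_q$ and $\zeta_{pq}$. They are at most $-2\log V$ at the other points of the block, of which there are fewer than $V^2$. Each of the first $m$ labels contributes at least $-2$. Hence
$$l_n(\lambda_{pq})\ge-2m-3\log2-1>-4m.$$
So no maximizer lies within distance $1/2$ of $\lambda_0$. □

The second example shows that no weaker tail condition can replace the first moment in Theorem 4.

**Proposition 2.** *Let $(\eta_t)$ be any i.i.d. sequence with $\eta_t\ge0$ and $E\eta_1=\infty$. There is a model satisfying* (A2) *and* (I)*, with $\Theta=\mathbb R$ and $|f_t|\le1+\eta_{t-1}+\eta_t$, in which $\hat\lambda_n$ almost surely fails to converge to $\lambda_0$.*

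*Proof.* Let $X_t=(\eta_{t-1},\eta_t)$, $f_t(i,j)=j+\eta_tj-\eta_{t-1}i$ and $\lambda_0=1$. Then
$$F_n(y)=\sum_{t=1}^ny_t+\eta_ny_n-\eta_0y_0.$$
Here $h_t=j-j'$, so (I) holds. In the infinite L-CRF the labels are i.i.d. and independent of $X$, with $P(Y_t=0)=1/(1+e)$.

The events $\{Y_n=0,\ \eta_n>2(n+1)\}$ are independent, and their probabilities have an infinite sum. So infinitely many of them occur almost surely. On such an event, for every $\lambda\ge1/2$,
$$L_n(\lambda)\le-\log\big(1+e^{\lambda(1+\eta_n)}\big)<-(n+1)<-(n+1)\log2=L_n(0).$$
Hence no maximizer is at least $1/2$. □

## 6 CONCLUSIONS

The effect of single label changes on the features determines whether the weights of an L-CRF can be learned from one sequence. For bounded features, the criterion $\sigma_n\to\infty$ is necessary and sufficient for every sequence of observations. For ergodic observations and arbitrary features, the pinned MLE is strongly consistent exactly when the model is identifiable. The ordinary MLE is then consistent in probability, but without a first moment the last label alone can destroy its almost sure convergence.

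For unbounded features and non-stationary observations, our growth condition is of optimal order, but it is not necessary for each individual sequence. Proposition 1 shows that the MLE can fail there although the weights are estimable. An exact description of the sequences on which it succeeds remains open.
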